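\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,noline,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\cc}{\textsc{Congested Clique}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\LCP}{\mathsf{LCP}}
\newcommand{\Sort}{\mathsf{Sort}}
\newcommand{\Suf}{\mathsf{Suffixes}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\name}{\mathsf{name}}
\newcommand{\pos}{\mathsf{pos}}

\title{Short Proofs for String Problems in the Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golan and Kraus (CPM 2025) studied strings in the \cc{} model, where $n$ nodes exchange $O(\log n)$-bit messages in rounds and each node starts with $O(n)$ characters of $O(\log n)$ bits. They gave deterministic algorithms for string sorting and pattern matching in $O(1)$ rounds, and for the suffix array and the LCP array in $O(\log\log n)$ rounds. All three rest on sorting objects of $O(n^{1-\varepsilon})$ words in $O(1)$ rounds, for constant $\varepsilon>0$.

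We give short proofs of these four results, with the same bounds and assumptions. Objects are sorted by a single recursion, which sorts each part of the input together with a full copy of one sample. Pattern matching needs no periodicity argument, and suffix sorting needs no reduced string. The only results taken as black boxes are Lenzen's routing and sorting of single words.
\end{abstract}

\section{Introduction}

The \cc{}~\cite{LPPP03,Len13} is a network of $n$ nodes that work in synchronous rounds. During a round, one \emph{word} of $O(\log n)$ bits may travel in each direction between any two nodes. Local computation is free, and the cost of an algorithm is its number of rounds.

Lenzen~\cite{Len13} showed that $O(n^2)$ one-word keys can be sorted in $O(1)$ rounds. Golan and Kraus~\cite{GK25} extended this to keys of $O(n^{1-\varepsilon})$ words and derived their main results, which are algorithms for three string problems. We keep their order of reductions and give simpler proofs.

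The central change is in the sorting of large keys. A sample that is $q$ times smaller than the input can be copied $q$ times at no asymptotic cost. We therefore cut the input into $q$ parts, draw a sample from the sorted parts, and sort every part \emph{together with the whole sample}. For a suitable $q$, the objects between two consecutive sampled objects fit in one node, which finishes the work.

\paragraph{String sorting (Section~\ref{sec:strings}).}
The task is to rank strings of arbitrary lengths lexicographically. As in~\cite{GK25}, we reduce it to object sorting by renaming.

\paragraph{Pattern matching (Section~\ref{sec:pm}).}
The task is to find all occurrences of a pattern in a text. We replace the two strings by an equivalent pair with a description of $O(n)$ words, and every node learns this description. Like the algorithm of~\cite{GK25}, ours is combinatorial.

\paragraph{Suffix array and LCP array (Section~\ref{sec:sa}).}
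The task is to sort the suffixes of a string and to measure the common prefixes of neighbors in this order~\cite{MM93}. Every level of our recursion sorts suffixes of the input string itself, chosen by the ternary digits of their positions.

\paragraph{The input model.}
We use the model of~\cite{GK25}. The input strings or objects are nonempty and are written one after another, with their boundaries marked. This sequence has $O(n^2)$ words, and the nodes receive consecutive pieces of $O(n)$ words each. Characters are positive integers bounded by a polynomial in $n$. All our algorithms are deterministic.

\subsection{Related Work}

\paragraph{String Sorting.}
The object sorting of~\cite{GK25} combines an algorithm for small groups of nodes with a recursive algorithm for large groups. The latter sorts a sample, selects and announces delimiters, assigns each bucket to a group of nodes, and balances the load in each group through a leader. In the closely related Massively Parallel Computation (MPC) model, Charalampopoulos, Gorbachev, Kociumaka and Pissis~\cite{CGKP26} sort objects whose size is at most the square root of the local memory. They sort a sample recursively and locate the other objects by searches in a distributed B-tree. Our recursion needs no delimiter selection, node groups or search structure. Its bound on bucket sizes is the usual argument for regular sampling~\cite{SS92}, which also appears in~\cite{Len13,GK25}; see~\cite{CR15} for sampling within a multiway merge. Both~\cite{GK25} and~\cite{CGKP26} pass from objects to strings by renaming, a technique that goes back to~\cite{KMR72}.

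\paragraph{Pattern Matching.}
Hajiaghayi et al.~\cite{HSSS21} gave constant-round MPC algorithms that use randomization or convolutions. The deterministic algorithm of~\cite{CGKP26} works with smaller memories and goes through sparse suffix sorting. We use the idea of Golan and Kraus: find the occurrences of a prefix and a suffix of the pattern, and rank the gaps between them. They broadcast all these occurrences, compressed by a periodicity lemma. We observe that the first and last occurrence in each short interval are enough.

\paragraph{Suffix Array.}
The construction of~\cite{GK25}, and ours, follow the difference cover method of K\"arkk\"ainen, Sanders and Burkhardt~\cite{KSB06} with the accelerated sampling of Pace and Tiskin~\cite{PT13}. We use a ternary version of the nested covers of Gawrychowski et al.~\cite{GKRRW15}, which are stated in base four in~\cite[Lemma~6.1]{GKRW16}. Nesting removes the reduced string, and with it the need to translate positions and suffix orders between two strings. Our LCP step uses the decomposition into short and coarse queries from~\cite[Lemma~3.1]{GKRW16}. A better round bound is now known: using synchronizing sets and a much longer argument, \cite{CGKP26} obtains $O(\alpha(n))$ MPC rounds in linear total space, where $\alpha$ is the inverse Ackermann function.

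\subsection{Our Contribution}

We prove the following theorems of~\cite{GK25}, all in the input model above. The \emph{rank} of an item in a collection is the number of distinct items of the collection that are smaller.

\begin{theorem}[String Sorting]\label{thm:strings}
For strings of total length $O(n^2)$, the lexicographic rank of each string can be delivered to the node that holds its first character in $O(1)$ rounds.
\end{theorem}

\begin{theorem}[Pattern Matching]\label{thm:pm}
For strings $P$ and $T$ of total length $O(n^2)$, all offsets $i$ with $T[i+1..i+|P|]=P$ can be found in $O(1)$ rounds.
\end{theorem}

\begin{theorem}[Suffix Array and LCP]\label{thm:sa}
For a string $S$ of length $O(n^2)$, the arrays $\SA_S$ and $\LCP_S$ can be built in $O(\log\log n)$ rounds.
\end{theorem}

Their common tool is a solution to the following problem.

\begin{problem}[Large Object Sorting]\label{prob}
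The input consists of objects of $O(n^{1-\varepsilon})$ words each and $O(n^2)$ words in total, possibly with repetitions. The objects are totally ordered, and a node that holds two of them can compare them. The rank of each object must reach the node that received it.
\end{problem}

\begin{theorem}\label{thm:objects}
For every constant $\varepsilon>0$, Problem~\ref{prob} can be solved in $O(1)$ rounds.
\end{theorem}

An appendix of~\cite{GK25} also treats $\varepsilon=0$. None of the string results uses that case, and we do not revisit it.

\section{Preliminaries}\label{sec:prelim}

We write $[i..j]$ for $\{i,\dots,j\}$. We assume that $n$ exceeds a suitable constant, since otherwise one node can collect the input in $O(1)$ rounds.

\paragraph{Strings.}
The suffix of $S$ that starts at position $i$ is $S[i..]$. In the lexicographic order $\prec$, a proper prefix of a string precedes that string. The length of the longest common prefix of $X$ and $Y$ is $\LCP(X,Y)$. The array $\SA_S$ lists the positions of $S$ in the order of their suffixes, and $\LCP_S[r]=\LCP(S[\SA_S[r]..],S[\SA_S[r+1]..])$.

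\paragraph{Routing.}
We rely on the following result.

\begin{lemma}[{\cite[Theorems 3.7 and 4.5]{Len13}}]\label{lem:lenzen}
Each of the following tasks takes $O(1)$ rounds deterministically.
\begin{enumerate}
\item Deliver $O(\log n)$-bit messages, if each node sends at most $n$ and receives at most $n$ of them.
\item Given $n$ keys of $O(\log n)$ bits per node, give the $i$th node the $i$th group of $n$ keys in sorted order.
\end{enumerate}
\end{lemma}

The lemma extends to at most $cn$ items per node for a constant $c$: simulate a clique of $cn$ nodes, at a cost of $c^2$ rounds per round, and pad with dummy keys.

An \emph{array} has $O(n^2)$ \emph{cells} of $O(\log n)$ bits, so a cell has room for a constant number of auxiliary integers. The array is divided evenly, in order, into one \emph{share} per node. The input becomes an array after a broadcast of the piece lengths and one routing step. We use three operations on arrays, each taking $O(1)$ rounds.

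The first is \emph{reordering}, that is, sorting the cells stably by integer keys with Lemma~\ref{lem:lenzen}. An object moves as one piece if all its cells have the same key. Reordering also serves to insert and delete cells.

The second is \emph{scanning}, that is, computing the sums, minima or maxima of all prefixes or suffixes. For this it is enough that each node broadcasts the aggregate of its share. When an array is cut into segments, scans tell each cell where its segment begins and ends.

The third is \emph{reading}. It is also a primitive in~\cite{GK25}, and we prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:read}
In $O(1)$ rounds, every node can learn the minima of $O(n)$ ranges of its choice in an array. In particular, it can read $O(n)$ cells of its choice.
\end{lemma}

\section{Sorting Large Objects}\label{sec:objects}

This section proves Theorem~\ref{thm:objects}. The \emph{size} $\|X\|$ of a list $X$ of objects is its number of cells. Let $L=O(n^{1-\varepsilon})$ be the size of the largest input object, and put
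\[
q=\bigl\lfloor\sqrt{n/L}\bigr\rfloor=\Omega(n^{\varepsilon/2}),\qquad s_k=2n\,(q/3)^k .
\]
Thus $q^2L\le n$, and $q\ge3$ because $n$ is large. Algorithm~\ref{alg:sort} sorts a list of size at most $s_k$. Each call first tags the objects with their indices in its list and uses the tags to break any remaining ties. We may therefore treat the objects of a list as distinct.

\begin{algorithm}[ht]
\caption{$\Sort_k(X)$}\label{alg:sort}
\KwIn{A list $X$ of objects with $\|X\|\le s_k$.}
If $k=0$, sort $X$ inside one node and return\;
Cut $X$ into lists $X_1,\dots,X_q$ of size at most $\|X\|/q+L$, and apply $\Sort_{k-1}$ to each\label{st:parts}\;
In each sorted $X_a$, mark the objects that contain its cells number $qL,2qL,3qL,\dots$, and let $Z$ be the list of all marked objects of $X$\label{st:mark}\;
Append a copy of $Z$ to each $X_a$ and apply $\Sort_{k-1}$ to the result. This gives every $B\in X_a$ the value $\key(B)=|\{C\in Z: C<B\}|$\label{st:copy}\;
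Reorder $X$ by $\key$. Apply $\Sort_0$ to each \emph{bucket} of objects with equal keys\label{st:bucket}\;
\end{algorithm}

\paragraph{Correctness.}
If $B<B'$, then $\key(B)\le\key(B')$. Hence the sorted buckets, taken in order of their keys, form the sorted list. It remains to check that the recursive calls respect the size limits.

\begin{lemma}\label{lem:sizes}
We have $\|Z\|\le\|X\|/q$. The lists sorted in steps~\ref{st:parts} and~\ref{st:copy} have size at most $s_{k-1}$, and the buckets have size at most $s_0$.
\end{lemma}

\begin{proof}
At most $\|X\|/(qL)$ objects are marked, and each has size at most $L$. This bounds $\|Z\|$. Since $qL\le n\le s_k$, the lists in steps~\ref{st:parts} and~\ref{st:copy} have size at most $2s_k/q+L\le 3s_k/q=s_{k-1}$.

The objects that a bucket takes from $X_a$ are consecutive in the sorted $X_a$. Only the last of them can be marked, because the key increases after a marked object. The unmarked ones occupy consecutive cells, none with a number divisible by $qL$, so they occupy fewer than $qL$ cells. Summing over $a$, the bucket has size at most $q(qL+L)\le2n$.
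\end{proof}

\paragraph{Complexity.}
The recursive calls of one step run together, on one array.

\begin{lemma}\label{lem:batch}
Let $k$ be a constant. If an array is cut into lists of size at most $s_k$, then $\Sort_k$ can be run on all of them in $O(1)$ rounds.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, each node reads the $2n$ cells that follow its share and sorts the lists that begin in its share. A reordering puts the results in place.

Let $k\ge1$. In step~\ref{st:parts}, an object that begins at offset $x\in[0..\|X\|-1]$ of $X$ joins part $1+\lfloor qx/\|X\|\rfloor$. Step~\ref{st:mark} consists of scans, reads and a reordering. To make the copies for step~\ref{st:copy}, the cell of $X$ at each offset $x<q\|Z\|$ reads the cell of $Z$ at offset $x\bmod\|Z\|$ and assigns the copy to part $1+\lfloor x/\|Z\|\rfloor$. Since $q\|Z\|\le\|X\|$, there are enough cells for this, and the array at most doubles. A reordering places the copies behind their parts. After the recursive sort, $\key(B)$ is the number of copied objects before $B$ in its list, which a scan computes. Step~\ref{st:bucket} discards the copies and reorders by the pair (list, key).

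Altogether we use $O(1)$ array operations, the case $k-1$ twice, and the case $0$ once. As $k$ is constant, all arrays have $O(n^2)$ cells, and the tags add $O(\log n)$ bits to a cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:objects}]
For $k=\lceil3/\varepsilon\rceil$ we have $s_k=\Omega(n^{5/2})$, so Lemma~\ref{lem:batch} sorts the whole input as one list. Each node then reads $L$ cells on both sides of its share. It flags the objects that begin in its share and differ from their predecessors, ignoring tags. The prefix sums of the flags are the ranks, and we route them to the original nodes.
\end{proof}

\section{Sorting Strings}\label{sec:strings}

A string may be too long to serve as an object, so we shorten the strings first.

\paragraph{Renaming.}
Let $b=\lceil\sqrt n\rceil$. Cut each string into blocks of $b$ characters, of which the last may be shorter. Rank all blocks lexicographically by Theorem~\ref{thm:objects} with $\varepsilon=1/2$, and replace each block by its rank. This takes $O(1)$ rounds and turns a string $X$ into a string $X'$ of length $\lceil|X|/b\rceil$.

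\begin{lemma}\label{lem:rename}
Renaming does not change the rank of any string.
\end{lemma}

\begin{proof}
Clearly $X'=Y'$ if and only if $X=Y$, so it suffices to show that $X'\prec Y'$ implies $X\prec Y$. If $X'$ is a proper prefix of $Y'$, then $X$ is a proper prefix of $Y$. Otherwise, in the first pair of unequal blocks, the block of $X$ is smaller. Either these blocks contain the first mismatch of $X$ and $Y$, or the block of $X$ is a proper prefix of the other and therefore ends $X$. In both cases $X\prec Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strings}]
Since $b^4\ge n^2$, four renamings leave strings of length $O(1)$. We rank them by Theorem~\ref{thm:objects}. By Lemma~\ref{lem:rename} these are the original ranks, and each node reads the ranks of the $O(n)$ strings that begin in its input.
\end{proof}

\section{Pattern Matching}\label{sec:pm}

This section proves Theorem~\ref{thm:pm}. Let $m=|P|$, and let $B$ and $E$ be the prefix and the suffix of $P$ of length $\min(m,n)$. An \emph{anchor} is an occurrence of $B$ or $E$ in $P$ or in $T$.

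\subsection{Short Pattern}

Every node reads $B$, $E$ and the $n$ cells that follow its share. It then finds all anchors that start in its share. If $m\le n$, then $B=P$ and we are done.

\subsection{Long Pattern}

Let $m>n$, and find the anchors in the same way. They have length $n$. A position of $P$ or $T$ is \emph{covered} if it lies in an anchor. A \emph{gap} is a maximal interval of uncovered positions in one of the two strings.

\paragraph{First step: the covered positions.}
Each node cuts its share into $O(1)$ intervals of at most $n$ positions, each inside one string. For each interval, it broadcasts the position and the type ($B$ or $E$) of the first and the last anchor that start there, if any. These two anchors overlap, so their union contains every other anchor that starts in the interval. Thus all nodes learn all covered positions and the characters in them.

\paragraph{Second step: the gaps.}
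We rank the contents of all gaps of $P$ and $T$ together by Theorem~\ref{thm:strings}. Two gaps of one string are separated by at least $n$ positions. Hence $O(1)$ gaps start in each share, and all their ranks can be broadcast in $O(1)$ rounds.

Define $\hat P$ and $\hat T$ by keeping the covered characters and replacing the $x$th character of each gap of rank $r$ by a new symbol $(r,x)$. From the $O(n)$ broadcast words, every node can compute any symbol of $\hat P$ or $\hat T$.

\begin{lemma}\label{lem:proxy}
$P$ occurs in $T$ at offset $i$ if and only if $\hat P$ occurs in $\hat T$ at offset $i$.
\end{lemma}

\begin{proof}
Each new symbol determines the character that it replaced, so an occurrence of $\hat P$ gives an occurrence of $P$.

Conversely, let $T[i+1..i+m]=P$. The anchors of $T$ inside this window are exactly the shifted anchors of $P$. Any other anchor of $T$ can meet the window only in its first $n$ or last $n$ positions, and these are already covered by the prefix $B$ and the suffix $E$. Hence $j$ is covered in $P$ if and only if $i+j$ is covered in $T$. Both ends of the window are covered, so the gaps of $T$ that meet it are exactly the shifted gaps of $P$. Corresponding gaps have equal contents and therefore equal ranks.
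\end{proof}

By Lemma~\ref{lem:proxy}, every node can now test any offset without communication. This proves Theorem~\ref{thm:pm}.

\section{Suffix Array Construction and the LCP Array}\label{sec:sa}

This section proves Theorem~\ref{thm:sa}. We construct $\SA_S$ first and add $\LCP_S$ in Section~\ref{sec:lcp}. Let $N=|S|$, and pad $S$ by setting $S[i]=0$ for $i>N$. Let $D_h$ be the set of all $i\in[1..N]$ whose $h$ lowest ternary digits are nonzero. The sets $[1..N]=D_0\supseteq D_1\supseteq\cdots$ are known to all nodes.

\begin{lemma}\label{lem:cover}
We have $|D_h|\le4N(2/3)^h$, and $D_h=\emptyset$ if $3^{h-1}>N$. For $i,j\in D_h$ and $g>h$, one can compute a multiple $\delta$ of $3^h$ with $0\le\delta<3^g$ such that the $g$ lowest ternary digits of both $i+\delta$ and $j+\delta$ are nonzero.
\end{lemma}

\begin{proof}
Every element of $D_h$ is at least $3^{h-1}$. So if $D_h\ne\emptyset$, then $3^{h-1}\le N$ and $|D_h|\le2^h\lceil N/3^h\rceil\le4N(2/3)^h$.

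To find $\delta$, for $r=h,\dots,g-1$ in turn add one of $0$, $3^r$, $2\cdot3^r$ to both numbers. The digits below the digit of weight $3^r$ do not change. For each number, exactly one of the three choices makes that digit zero, so some choice suits both.
\end{proof}

The \emph{names} at level $h$ are positive one-word integers $\name_h(i)$, for $i\in D_h$, that compare exactly as the substrings $S[i..i+3^h-1]$ do. We set $\name_h(i)=0$ for $i>N$, in agreement with the padding. Given these names, Algorithm~\ref{alg:sa} sorts the suffixes that start in $D_h$. The call $\Suf(0)$ with $\name_0(i)=S[i]$ therefore returns $\SA_S$.

Level $h$ calls level $g$, where
\[
g=h+1+\lfloor\min(h/3,\log_9 n)\rfloor .
\]
With $t=3^{g-h}$, we describe $S[i..i+3^g-1]$ by the tuple
\[
V(i)=\bigl(\name_h(i+x3^h)\bigr)_{x=0}^{t-1}.
\]
The tuple is defined whenever $i\in D_h$ or $i>N$, since adding $3^h$ preserves the $h$ lowest digits. Tuples compare lexicographically as the substrings that they describe.

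\begin{algorithm}[ht]
\caption{$\Suf(h)$}\label{alg:sa}
\KwIn{The values $\name_h(i)$ for $i\in D_h$.}
If $D_h=\emptyset$, return the empty list\;
Rank the tuples $V(i)$ for $i\in D_g$, and let $\name_g(i)$ be one plus the rank of $V(i)$\label{st:name}\;
Call $\Suf(g)$, and let $\pos(i)$ be the index of $i\in D_g$ in the returned list\;
For each $i\in D_h$, form an object from $i$, $V(i)$ and the values $\pos(i+x3^h)$ for those $x\in[0..t-1]$ with $i+x3^h\in D_g$\;
Rank these objects using Lemma~\ref{lem:compare}, and return $D_h$ in the resulting order\label{st:suffix}\;
\end{algorithm}

\begin{lemma}\label{lem:compare}
The objects of distinct $i,j\in D_h$ determine the order of $S[i..]$ and $S[j..]$.
\end{lemma}

\begin{proof}
If $V(i)\ne V(j)$, the tuples decide. Otherwise $S[i..i+3^g-1]=S[j..j+3^g-1]$. These substrings contain no padding, since it would begin at different offsets in them. So for the $\delta$ of Lemma~\ref{lem:cover}, both $i+\delta$ and $j+\delta$ are at most $N$ and belong to $D_g$. The two suffixes agree on their first $\delta$ characters, and hence compare as $\pos(i+\delta)$ and $\pos(j+\delta)$ do. The objects contain these values.
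\end{proof}

\paragraph{Time complexity.}
The choice of $g$ gives $t\le3\sqrt n$ and $t\le3^{1+h/3}$. By Lemma~\ref{lem:cover},
\begin{equation}\label{eq:size}
t\,|D_h|\le12N(8/9)^{h/3}=O(n^2),
\end{equation}
with a constant that does not depend on $h$. Thus the tuples and objects have $O(\sqrt n)$ words each and $O(n^2)$ words in total. Lemma~\ref{lem:read} builds them, and Theorem~\ref{thm:objects} performs steps~\ref{st:name} and~\ref{st:suffix}. A level therefore takes $O(1)$ rounds.

Level $0$ calls level $1$, and in general $g>h+\min(h/3,\log_9n)$. So $h$ grows by a factor of at least $4/3$ per call until it reaches $3\log_9n$, which takes $O(\log\log n)$ calls. After that it grows by at least $\log_9n$ per call, and $O(1)$ further calls give $3^{h-1}>N$. The total is $O(\log\log n)$ rounds.

\subsection{Computing the LCP Array}\label{sec:lcp}

Write $\lambda(i,j)=\LCP(S[i..],S[j..])$; for distinct $i,j\le N$ the padding does not affect this value. We let $\Suf(h)$ also return the array $\Lambda_h$ of the values $\lfloor\lambda(i,j)/3^h\rfloor$ for consecutive $i,j$ in its list. Then $\Lambda_0=\LCP_S$, and the next lemma completes the proof of Theorem~\ref{thm:sa}.

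\begin{lemma}
After step~\ref{st:suffix} of Algorithm~\ref{alg:sa}, $\Lambda_h$ can be computed from $\Lambda_g$ in $O(1)$ rounds.
\end{lemma}

\begin{proof}
In a sorted list, the strings with a given prefix are consecutive. Hence the $\LCP$ of two of the strings is the minimum $\LCP$ of the neighboring pairs between them. It follows that, for distinct $u,v\in D_g$, the value $\lfloor\lambda(u,v)/3^g\rfloor$ is the minimum of a range of $\Lambda_g$ determined by $\pos(u)$ and $\pos(v)$.

Let $i,j$ be consecutive in the list of level $h$. If $V(i)\ne V(j)$, put $e=0$. Otherwise take $\delta$ as in the proof of Lemma~\ref{lem:compare}, so that $\lambda(i,j)=\delta+\lambda(i+\delta,j+\delta)$, and use one range minimum to compute
\[
e=\delta+3^g\lfloor\lambda(i+\delta,j+\delta)/3^g\rfloor .
\]
In both cases $e$ is a multiple of $3^h$ and $e\le\lambda(i,j)<e+3^g$. Therefore
\[
\lfloor\lambda(i,j)/3^h\rfloor=e/3^h+\LCP\bigl(V(i+e),V(j+e)\bigr).
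\]
Each pair needs $O(t)$ reads and at most one range minimum. A node handles at most $\lceil|D_h|/n\rceil$ pairs, so by~\eqref{eq:size} it makes $O(n)$ requests, and Lemma~\ref{lem:read} applies.
\end{proof}

\appendix

\section{Answering Queries}\label{app}

The difficulty in Lemma~\ref{lem:read} is that many requests may concern one share. As in~\cite{GK25}, we sort the requests and copy the shares that are in demand. Two copies per node suffice, so no auxiliary nodes are needed.

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Every node broadcasts the minimum of its share. Each range then reduces to at most two requests, each for a range inside the share of a single node, its \emph{target}. Label the requests with their senders and reorder them by target.

Every node $v$ now obtains the shares of the first and the last target among the $O(n)$ requests that it holds. For this, all nodes cut their shares into $n$ pieces of $O(1)$ cells and send the $w$th piece to node $w$. Then $v$ broadcasts its two targets, and every $w$ sends $v$ the two corresponding pieces. Each link carries $O(1)$ words, and $v$ answers the requests for these two targets itself.

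If $v$ holds a request for any other target $u$, then it holds all requests for $u$. So there are $O(n)$ of them, and they can be routed to $u$, which answers them. Every node has now produced $O(n)$ answers and awaits $O(n)$ answers, and Lemma~\ref{lem:lenzen} delivers them.
\end{proof}

\end{document}
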